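# A SHORT PROOF OF CORRECTED CUBE ROOT LIMITS FOR SEMI-SUPERVISED TREATMENT REGIMES IN SMOOTH MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* When outcomes are recorded for only part of a sample, a linear treatment regime can be chosen by maximizing a value function imputed through single-index kernel smoothing. Li, Peng and Zhou (2025) state consistency and cube root limits for a supervised, a weighted and a pooled estimator. We obtain consistency and the limit laws of all three from one expansion. We assume a smooth model with bounded covariates, a nondegenerate optimum, conditional moments of all orders, a root-$n$ baseline fit, a compactly supported kernel, and a bandwidth $n^{-\alpha}$ with $2/9<\alpha<1/3$. The limits agree with the printed ones for the supervised estimator, and whenever the limiting ratio $\rho$ of labeled to unlabeled observations is zero. For $\rho>0$ they differ in general. In an explicit smooth randomized trial, for every $1/6<\alpha<2/3$, the true limits do not depend on $\rho$, whereas the printed ones do. What we prove is therefore a corrected theorem, under conditions stated here, and not the printed theorem.

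*Key words and phrases:* Cube root asymptotics, Kernel imputation, Optimal treatment regime, Semi-supervised inference.

## 1. Introduction

An individualized treatment regime (ITR) assigns a treatment to each patient on the basis of covariates. Direct-search methods select a regime by maximizing an estimate of its mean outcome (Zhang et al., 2012). For linear regimes the criterion is a weighted count of points in a half-space. Its maximizer then has the cube root behavior described by Kim and Pollard (1990); see Wang et al. (2018). Smoothing the indicator of the half-space gives a faster rate, as Horowitz (1992) showed for the maximum score estimator and Wu and Wang (2021) showed for treatment regimes.

Covariates are often available for many subjects whose outcomes are not. Li, Peng and Zhou (2025), henceforth LPZ, use these subjects by imputing the treatment contrast with a kernel regression on the index. Their Theorem 1 asserts that imputation multiplies the covariance of the limiting Gaussian process by a factor depending on the sample-size ratio $\rho$. The work closest to our analysis is Gao and Xu (2022), on two-stage maximum score estimation. They observed that a kernel first stage smooths the indicator. They also observed that a regression function which vanishes on the decision boundary produces no cube root noise. Both effects appear below. Here, however, the first stage changes with the parameter, and there are two samples.

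This paper gives one short argument for all three estimators of LPZ. The empirical law of the index, divided by the kernel denominator, is close to Lebesgue measure on intervals of bandwidth length. Replacing it by Lebesgue measure makes the criterion a sum of independent terms. One oscillation bound then gives consistency, the rate and tightness. No $U$-process theory is needed.

The result falls short of the printed theorem in two respects. First, the printed semi-supervised limits fail in a smooth example (Corollary 1), so we prove corrected ones. Second, LPZ place their conditions C1–C7 and their proof in a supplement, of which only the opening, through C4(a), was available to us. We therefore state our own smoothness, moment, kernel and bandwidth conditions, and do not claim that C1–C7 imply them. The example satisfies C1–C4(a). It refutes the printed theorem provided that C4(b)–C7 admit it for at least one kernel and bandwidth covered by Corollary 1.

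Section 2 recalls the estimators, Section 3 states the results, and Section 4 concludes. The conditions and complete proofs follow in the Supplementary Material.

## 2. Methodology

### 2.1 Notations and data representation

We observe $n$ independent copies of $(X,A,Y)$ and, independently, $N=N(n)$ further copies of $X$, where $n/N\to\rho\in[0,\infty)$. Here $X\in\mathbb R^p$ with $p\ge2$, the treatment $A$ is binary, and $\pi(X)=P(A=1\mid X)$ is known. Let $P_n$, $P_N$ and $P_{n+N}$ be the labeled, unlabeled and pooled empirical measures, and let $P$ denote expectation.

Given a baseline model $\nu(x,\theta)$ and an estimator $\hat\theta$ with limit $\theta_0$, put

$$
W(\theta)=\frac{\{Y-\nu(X,\theta)\}\{A-\pi(X)\}}{\pi(X)\{1-\pi(X)\}},\qquad W=W(\theta_0),\qquad \hat W=W(\hat\theta).
$$

This is $V(\mathbf Z,\theta)$ in LPZ. Let $D(x)=E(W\mid X=x)$ be the conditional treatment effect, and let $q(x)=E(W^2\mid X=x)$.

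On the unit sphere $\mathcal B$, the value $\Delta(\beta)=E\{WI(\beta'X\ge0)\}$ has maximizer $\beta_0$ and second derivative $-V$ there. Let $f_X$ and $f_\beta$ be the densities of $X$ and $\beta'X$, and set

$$
m_\beta(s)=E(W\mid\beta'X=s),\qquad \gamma=m_{\beta_0}(0).
$$

Thus $\gamma$ is the mean treatment effect on the optimal decision boundary.

### 2.2 Supervised and semi-supervised estimation

For a kernel $K$ and a bandwidth $h=h(n)$, write $K_h=h^{-1}K(\cdot/h)$ and

$$
\hat m_\beta(s)=\frac{P_n\{K_h(\beta'X-s)\hat W\}}{P_nK_h(\beta'X-s)},
$$

with $0/0=0$. The three criteria of LPZ are

$$
\begin{aligned}
\hat\Delta_{\rm sup}(\beta)&=P_n\{\hat WI(\beta'X\ge0)\},\\
\hat\Delta_{\rm pl}(\beta)&=P_{n+N}\{\hat m_\beta(\beta'X)I(\beta'X\ge0)\},\\
\hat\Delta_\lambda(\beta)&=\lambda\hat\Delta_{\rm sup}(\beta)+(1-\lambda)P_N\{\hat m_\beta(\beta'X)I(\beta'X\ge0)\},
\end{aligned}
$$

where $\lambda\in[0,1]$ is fixed. The estimators $\hat\beta_{\rm sup}$, $\hat\beta_{\rm pl}$ and $\hat\beta_\lambda$ maximize these criteria over $\mathcal B$, up to $o_p(n^{-2/3})$.

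## 3. Asymptotic Properties

Conditions R1–R5 are listed in Section S1. Conditions R1–R3 ask for bounded covariates with a continuous density, regular second moments, a nondegenerate maximum and a root-$n$ baseline fit. Condition R4 adds moments of all orders and smoothness of $f_\beta$ and $m_\beta$. Condition R5 asks for a compactly supported kernel and a bandwidth exponent in $(2/9,1/3)$. It allows the range $(1/6,2/3)$ when the contrast vanishes wherever the index density is small.

The limits lie in the tangent space $\mathcal T=\beta_0^\perp$. For each function $L$ below, let $G_L$ be the centered continuous Gaussian process on $\mathcal T$ with covariance $\{L(s)+L(t)-L(s-t)\}/2$. Define

$$
T(L)=\arg\max_{t\in\mathcal T}\Big\{G_L(t)-\tfrac12t'Vt\Big\},\qquad
L_g(t)=\int_{\mathcal T}|t'v|\,g(v)f_X(v)\,dv .
$$

The kernel $Cov$ of LPZ is the covariance of $G_{L_q}$.

Let $H_c(s)=\int_{-\infty}^{s/c}K$ for $0<c<\infty$, with $H_0(s)=I(s\ge0)$ and $H_\infty=1/2$. For affine functions $a,b$ of $W$ and a constant $\kappa$, put

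$$
L^{a,b,\kappa}(t)=\int_{\mathcal T}\int_{\mathbb R}E\big\{(aJ_0+bJ_c)^2+\rho\kappa^2J_0^2\,\big|\,X=v\big\}\,dy\;f_X(v)\,dv, \tag{3.1}
$$

where $J_c=H_c(y+t'v)-H_c(y)$.

**Theorem 1.** *Under R1–R3:*

*(a1)* $\hat\beta_{\rm sup}\xrightarrow{p}\beta_0$.

*(b1)* $n^{1/3}(\hat\beta_{\rm sup}-\beta_0)\xrightarrow{d}T(L_q)$.

*Under R1–R5, if $n^{1/3}h\to c\in[0,\infty]$:*

*(a2)* $\hat\beta_{\rm pl}\xrightarrow{p}\beta_0$. *(a3)* $\hat\beta_\lambda\xrightarrow{p}\beta_0$.

*(b2)* $n^{1/3}(\hat\beta_{\rm pl}-\beta_0)\xrightarrow{d}T(L^{a,b,\kappa})$, *with* $(a,b,\kappa)=\big(\frac{\rho\gamma}{1+\rho},\,W-\gamma,\,\frac{\gamma}{1+\rho}\big)$.

*(b3)* $n^{1/3}(\hat\beta_\lambda-\beta_0)\xrightarrow{d}T(L^{a,b,\kappa})$, *with* $(a,b,\kappa)=\big(\lambda W,\,(1-\lambda)(W-\gamma),\,(1-\lambda)\gamma\big)$.

A bandwidth exponent below $1/3$ gives $c=\infty$. Then $J_c=0$ and $\int J_0^2\,dy=|t'v|$, so each limit is $T(L_g)$ for the weight $g$ in Table 1.

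Table 1: The weight $g$ when $nh^3\to\infty$

| Estimator | Theorem 1 | Printed in LPZ |
|---|---|---|
| Supervised | $q$ | $q$ |
| Pooled | $\frac{\rho}{1+\rho}\gamma^2$ | $\big(\frac{\rho}{1+\rho}\big)^2q$ |
| Weighted | $\lambda^2q+(1-\lambda)^2\rho\gamma^2$ | $\{\lambda^2+(1-\lambda)^2\rho^2\}q$ |

The two columns agree when $\rho=0$. In general the unlabeled sample contributes $\gamma^2$ in place of $q$, because it contains no outcome noise.

To see that the limit laws themselves differ, consider the following trial. Let $f_X$ be a radial $C^\infty$ density that is positive exactly on $\{\|x\|<3\}$. Let $\varphi\ge0$ be a radial $C^\infty$ function with $\varphi(0)=1$ that vanishes outside the unit ball. Take $X$, $A\sim{\rm Bernoulli}(1/2)$ and $\zeta\sim N(0,1)$ independent, and set

$$
Y=\varphi(X)(AX_1+\zeta),\qquad \nu(x,\theta)=\theta\varphi(x), \tag{3.2}
$$

where $X_1$ is the first coordinate of $X$. Estimate $\theta$ by least squares among the labeled controls.

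**Corollary 1.** *In model (3.2), let $K$ be as in R5, and let $n^{-\alpha_2}\le h\le n^{-\alpha_1}$ for some $1/6<\alpha_1\le\alpha_2<2/3$.*

*(i) The limit printed by LPZ for $\hat\beta_{\rm pl}$ holds for at most one value of $\rho$. The same is true of $\hat\beta_\lambda$ for each $\lambda<1$.*

*(ii) If $nh^3\to\infty$, that value is $\rho=0$. Indeed, for every $\rho$,*

$$
n^{1/3}(\hat\beta_{\rm pl}-\beta_0)\xrightarrow{p}0,\qquad n^{1/3}(\hat\beta_\lambda-\beta_0)\xrightarrow{d}\lambda^{2/3}T(L_q).
$$

*(iii) If $nh^3\to0$, all three estimators have the limit $T(L_q)$, for every $\rho$.*

*Parts (i) and (ii) also hold in the linear model $\varphi\equiv1$, provided that $2/9<\alpha_1\le\alpha_2<1/3$.*

## 4. Conclusion

Under R1–R5, the imputed value function behaves like a smoothed supervised criterion, plus $\gamma$ times a fluctuation in the number of subjects assigned to treatment. When $\gamma=0$, any gain on the cube root scale comes from smoothing and does not depend on $\rho$. If also $nh^3\to\infty$, the best fixed weight on this scale is $\lambda=0$. We have not treated discrete covariates, an intercept, kernels with unbounded support, or an estimated propensity score.

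## Supplementary Material

### S1 Regularity conditions

**R1.** $X$ has bounded support and a continuous density on $\mathbb R^p$. The functions $D$ and $q$ are bounded and continuous on the support. Also, $\sup_xE\{W^2I(|W|>M)\mid X=x\}\to0$ as $M\to\infty$.

**R2.** The maximizer $\beta_0$ is unique, $V$ is positive definite on $\mathcal T$, and, on $\mathcal B$,

$$
\Delta(\beta)=\Delta(\beta_0)-\tfrac12(\beta-\beta_0)'V(\beta-\beta_0)+o(\|\beta-\beta_0\|^2).
$$

**R3.** $\max_{i\le n}|\hat W_i-W_i|=O_p(n^{-1/2})$.

**R4.** $\sup_xE(|W|^k\mid X=x)<\infty$ for every $k$. There are versions of $f_\beta(s)$ and $m_\beta(s)$ which, together with their first derivatives in $s$, are bounded and Lipschitz on $\mathcal B\times\mathbb R$.

**R5.** $K$ is a continuous symmetric probability density with $K(0)>0$. It vanishes outside $[-1,1]$ and is $C^2$ on $[-1,1]$. For large $n$ we have $n^{-\alpha_2}\le h\le n^{-\alpha_1}$, and one of the following holds.

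- (a) $2/9<\alpha_1\le\alpha_2<1/3$.
- (b) $1/6<\alpha_1\le\alpha_2<2/3$, and there is $c_1>0$ such that, for all $\beta$ and $\theta$, $W(\theta)=0$ whenever $f_\beta(\beta'X)<c_1$, and $m_\beta(s)=0$ whenever $f_\beta(s)<c_1$.

Condition R3 holds if $\hat\theta$ is root-$n$ consistent, $\pi$ is bounded away from 0 and 1, and $\nu$ is Lipschitz in $\theta$ uniformly in $x$. The last two requirements are stronger than their counterparts in C1–C2 of LPZ. Under R5(a), no lower bound on the index density is assumed.

### S2 Proofs

#### S2.1 Preliminaries

The letter $C$ denotes a constant that may change from line to line. Outer probability is understood where needed. We use Bernstein's inequality and the following consequence of the Marcinkiewicz–Zygmund inequality: for independent centered variables and $k\ge2$,

$$
\Big\|\sum_i\xi_i\Big\|_k\le C_k\Big(\sum_i\|\xi_i\|_k^2\Big)^{1/2}.
$$

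We also use four general results. Write $\mathcal J(\delta,\mathcal G)=\int_0^\delta\{1+\log N_{[\,]}(\epsilon,\mathcal G,L_2(P))\}^{1/2}d\epsilon$.

- **T1** (van der Vaart, 1998, Corollary 19.35). If $\mathcal G$ has envelope $F$, then $E\sup_{\mathcal G}|\sqrt n(P_n-P)g|\le C\mathcal J(\|F\|_2,\mathcal G)$.
- **T2** (van der Vaart, 1998, Theorem 19.28). Let $\mathcal G_n=\{g_{n,t}\}$ be indexed by a Euclidean ball. Suppose its envelopes satisfy $PF_n^2=O(1)$ and $PF_n^2I(F_n>\epsilon\sqrt n)\to0$ for all $\epsilon>0$. Suppose that $\mathcal J(\delta_n,\mathcal G_n)\to0$ and $\sup_{\|s-t\|<\delta_n}P(g_{n,s}-g_{n,t})^2\to0$ whenever $\delta_n\downarrow0$. If the covariances converge pointwise, then $\sqrt n(P_n-P)g_{n,t}$ converges weakly, in the uniform norm, to a tight Gaussian process.
- **T3** (Kim and Pollard, 1990, Lemma 2.6). A continuous Gaussian process on a Euclidean space, whose increments between distinct points have positive variance, almost surely has at most one maximizer.
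- **T4** (van der Vaart and Wellner, 1996, Theorem 3.2.2). Suppose $M_n$ converges weakly, uniformly on compact sets, to a continuous process with a unique maximizer $T$. If $\hat t_n=O_p(1)$ maximizes $M_n$ up to $o_p(1)$, then $\hat t_n\xrightarrow{d}T$.

Write $U\prec U'$ if, for every $\eta>0$, with probability tending to one, $|U|\le n^\eta U'$ holds *simultaneously for all values of the parameters involved*. This notation is adapted from Erdős, Knowles and Yau (2013).

A *slab* is a set $\{x:\beta'x\in J\}$, where $\beta\in\mathcal B$ and $J$ is an interval. By R1 its probability is at most $C|J|$.

**Lemma 1.** *Assume R1, and let $Q$ be $P_n$, $P_N$ or $P_{n+N}$. Let $g$ range over the functions $\phi_\omega(x)I(\beta'x\in J)$. Here $\omega$ lies in a bounded Euclidean set, $|\phi_\omega|\le C$, and $\phi_\omega(x)$ is Lipschitz in $\omega$ with constant $n^{O(1)}$, uniformly in $x$. Then*

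$$
(Q-P)g\prec(Pg^2/n)^{1/2}+1/n .
$$

*The same holds after subtracting one uniformly bounded function from every $g$.*

*Proof.* Move $\omega$, $\beta$ and the endpoints of $J$ to a grid of mesh $n^{-k}$, with $k$ large. This changes $g$ by at most $1/n$ outside two slabs of probability $O(1/n)$. So the class is covered by $n^{O(1)}$ bounded brackets of $L_1(P)$-length $O(1/n)$. The ends of a bracket containing $g$ have second moment $Pg^2+O(1/n)$. Since $Q$ averages at least $n/C$ independent observations, Bernstein's inequality and a union bound over these ends give the result. ∎

In particular, uniformly over slabs $\Lambda$,

$$
Q(\Lambda)\prec P(\Lambda)+1/n\prec P_n(\Lambda)+1/n. \tag{S.1}
$$

Next, $H_h(s)=\int K(z)I(s\ge hz)\,dz$. Hence, whenever $\|\beta-\tilde\beta\|\le\delta$,

$$
|H_0(\beta'x)-H_0(\tilde\beta'x)|+|H_h(\beta'x)-H_h(\tilde\beta'x)|\le\chi_{\tilde\beta,\delta}(x), \tag{S.2}
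$$

where

$$
\chi_{\tilde\beta,\delta}(x)=I(|\tilde\beta'x|\le C\delta)+\int K(z)I(|\tilde\beta'x-hz|\le C\delta)\,dz .
$$

We have $0\le\chi\le2$, $P\chi\le C\delta$ and, by (S.1), $P_n\chi\prec\delta+1/n$. For the supervised estimator the kernel terms are omitted.

Call a process $R$ *negligible* if

$$
\sup_{\beta\in\mathcal B}\frac{|R(\beta)-R(\beta_0)|}{\|\beta-\beta_0\|^2+n^{-2/3}}\xrightarrow{p}0 .
$$

It suffices that $R(\beta)-R(\beta_0)\prec n^{-\eta}(n^{-1/3}\|\beta-\beta_0\|+n^{-2/3})$ for some $\eta>0$. By R3 and (S.2),

$$
P_n\{(\hat W-W)H_0(\beta'X)\}\ \text{ and }\ P_n\{(\hat W-W)H_h(\beta'X)\}\ \text{ are negligible.} \tag{S.3}
$$

#### S2.2 Expansion of the imputed value function

Assume R1–R5, and let $Q$ be $P_N$ or $P_{n+N}$. Write $S=\beta'X$, $f=f_\beta$ and $m=m_\beta$. All bounds are uniform in $\beta$, and $s$ ranges over a fixed bounded interval containing every point within distance 1 of a possible value of $S$. Put

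$$
\sigma=(nh)^{-1/2},\qquad u=h+\sigma,\qquad w(s)=\sqrt{f(s)}+u,\qquad e(s)=\frac{h^2}{w(s)^2}+\frac{\sigma}{w(s)}\le\frac{u}{w(s)} .
$$

Since $0\le f(s+y)\le f(s)+f'(s)y+Cy^2$ for all $y$, we have $|f'|\le C\sqrt f$ (Glaeser's inequality). Thus $\sqrt f$ is Lipschitz, and $w$ and $e$ change by bounded factors over distances $O(h)$.

Choose $c_0\in(0,1]$ with $K\ge c_0$ on $[-c_0,c_0]$. Divide the range of $s$ into $O(1/h)$ *cells* of length $c_0h$. Let $F_Q$ be the law of $S$ under $Q$, and define

$$
\hat f(s)=P_nK_h(S-s),\qquad \tilde f=\max(\hat f,c_0\sigma^2),\qquad \mu(ds)=\frac{F_Q(ds)}{\tilde f(s)}-ds .
$$

A floor on the denominator is a standard device, used for instance by Peng, Zhou and Lu (2026). Here it enters only the proof, and the estimators are unchanged.

**Lemma 2.** *We have $\hat f(s)-f(s)\prec w(s)^2e(s)$. For intervals $J\subset[s-h,s+h]$, we have $\mu(J)\prec he(s)$.*

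*Proof.* The bias of $\hat f$ is $O(h^2)$, and Lemma 1 gives $\hat f-E\hat f\prec\sigma w$. This proves the first claim.

For the second, fix $\eta>0$. On a cell $J'$ we have $\tilde f\ge c_0h^{-1}\max\{P_n(S\in J'),1/n\}$. So (S.1) gives $|\mu|(J)\prec h$, as in the covering arguments that go back to Stone (1977). If $w(s)\le n^\eta u$, then $e(s)\ge n^{-2\eta}/4$, and hence $\mu(J)\prec n^{2\eta}he(s)$.

Suppose instead that $w(s)>n^\eta u$. Then $f=w(s)^2\{1+o(1)\}$ on $[s-h,s+h]$. By the first claim, with probability tending to one, $\tilde f=\hat f\ge f/2$ on all such intervals. Therefore

$$
\mu(J)=\int_J\Big(\frac1{\hat f}-\frac1f\Big)dF_Q+(Q-P)\frac{I(S\in J)}{f(S)} .
$$

The first term is $\prec he(s)$, because $F_Q(J)\prec hw(s)^2$. For the second, apply Lemma 1 with $\phi=f(s)/\max\{f(S),f(s)/2\}$, noting that $f(s)\ge1/n$. This gives the bound $h\sigma/w(s)+h\sigma^2/w(s)^2\le2he(s)$. As $\eta$ is arbitrary, the claim follows. ∎

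Integration by parts now gives, simultaneously for all Lipschitz functions $g$, random or not,

$$
\int_Jg\,d\mu\prec he(s)\Big(\sup_J|g|+\int_J|g'|\Big),\qquad J\subset[s-h,s+h]. \tag{S.4}
$$

**Lemma 3.** *Up to a negligible process,*

$$
Q\{\hat m_\beta(S)H_0(S)\}=\Delta(\beta)+\gamma(Q-P)H_0(S)+(P_n-P)\{(W-\gamma)H_h(S)\}.
$$

*Proof.* Let $r(s)=P_n[K_h(S-s)\{\hat W-m(s)\}]$. Then $\hat m_\beta=m+r/\tilde f$ wherever $\hat f=\tilde f$. Hence

$$
Q\{\hat m_\beta(S)H_0(S)\}=Q\{m(S)H_0(S)\}+\int_0^\infty r\,ds+\int_{[0,\infty)}r\,d\mu+R_0, \tag{S.5}
$$

where $R_0$ is the $F_Q$-integral of $\hat m_\beta-m-r/\tilde f$ over $\{s\ge0:\hat f(s)<c_0\sigma^2\}$.

Split $r=r_1+r_2+r_3$ according to

$$
\hat W-m(s)=\{W-m(S)\}+\{\hat W-W\}+\{m(S)-m(s)\},
$$

and put $R_j=\int_{[0,\infty)}r_j\,d\mu$. Steps 1–3 show that $R_0,\dots,R_3\prec n^{-2/3-\eta}$ for some $\eta>0$.

*Step 1: the floor.* The integrand of $R_0$ is at most $C(1+\max_i|\hat W_i|)\prec1$ in absolute value. If $\hat f(s)<c_0\sigma^2$, the cell of $s$ contains no labeled index. By (S.1), such a cell has $F_Q$-mass $\prec1/n$. Thus $R_0\prec1/(nh)$, which suffices under R5(a).

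Under R5(b), for large $n$, the functions $\hat m_\beta$, $m$, $r$ and $r_3$ vanish wherever $f<c_1/2$. Elsewhere $\hat f=\tilde f$ with probability tending to one, by Lemma 2. On that event $R_0=0$.

*Step 2: the noise.* Let $d_i=\int_{[0,\infty)}K_h(S_i-s)\,\mu(ds)$. By (S.4), $d_i\prec e(S_i)$. A cell containing $s$ holds a fraction $\prec hw(s)^2$ of the labeled indices. Summing over cells gives

$$
n^{-1}\sum_id_i^2\prec u^2 .
$$

By R3 and the Cauchy–Schwarz inequality, $R_2=n^{-1}\sum_i(\hat W_i-W_i)d_i\prec n^{-1/2}u$.

Next, $R_1=n^{-1}\sum_i\varepsilon_id_i$, where $\varepsilon_i=W_i-m(S_i)$. Fix $\beta$ and condition on $S_1,\dots,S_{n+N}$. The $d_i$ become constants, and the $\varepsilon_i$ are independent and centered, with bounded moments. So, for all $\eta>0$ and $k\ge2$,

$$
\Pr\Big\{\Big|\sum_i\varepsilon_id_i\Big|>n^\eta\Big(\sum_id_i^2\Big)^{1/2}\Big\}\le C_kn^{-\eta k}.
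$$

A union bound gives $R_1\prec n^{-1/2}u$ on any deterministic grid of $n^{O(1)}$ values of $\beta$.

To pass to all $\beta$, write $R_1=Q\{(r_1/\tilde f)(S)H_0(S)\}-\int_0^\infty r_1\,ds$. When $\max_i|W_i|\le n$, both $r_1$ and $r_1/\tilde f$ are Lipschitz in $(\beta,s)$ with constant $n^{O(1)}$. Also $|r_1/\tilde f|\le\max_i|\varepsilon_i|\prec1$. Moving $\beta$ to a sufficiently fine polynomial grid changes $H_0(S)$ only within a slab of $Q$-mass $\prec1/n$. It therefore changes $R_1$ by $\prec1/n$. We conclude that, uniformly in $\beta$,

$$
|R_1|+|R_2|\prec n^{-1/2}u=n^{-1/2}h+n^{-1}h^{-1/2}.
$$

This suffices because $\alpha_1>1/6$ and $\alpha_2<2/3$.

*Step 3: the local bias.* The mean of $r_3(s)$ is

$$
\bar r(s)=\int K(z)\{m(s+hz)-m(s)\}f(s+hz)\,dz .
$$

Symmetry of $K$, R4 and $|f'|\le C\sqrt f$ give $|\bar r|+h|\bar r'|\le Ch^2w$. Both $r_3(s)$ and, for almost every $s$, $hr_3'(s)$ are averages of bounded functions supported on $\{|S-s|\le h\}$. By Lemma 1 they differ from their means by $\prec h\sigma w(s)$. Hence

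$$
|r_3|+h|r_3'|\prec huw .
$$

Apply (S.4) on each cell and add. This gives $R_3\prec hu\sup(we)$, where the supremum is over the points at which $r_3\ne0$.

Under R5(a), use $we\le u$ to get $R_3\prec h^3+n^{-1}$. Under R5(b), $f\ge c_1/2$ at those points, so $we\le C(h^2+\sigma)$ and $R_3\prec h^4+h^{3/2}n^{-1/2}+n^{-1}$. Each bound suffices in its own case.

*Step 4: the linear terms.* Put $\ell_\beta(s)=\{m_\beta(s)-\gamma\}H_0(s)$ and $\Gamma(\beta)=\int_0^\infty\bar r\,ds$. Note that $P\{m(S)H_0(S)\}=\Delta(\beta)$. Also, the variable

$$
\int_0^\infty K_h(S-s)\{W-m(s)\}\,ds=(W-\gamma)H_h(S)-(K_h*\ell_\beta)(S)
$$

has mean $\Gamma(\beta)$. So the first two terms on the right of (S.5) equal the expression in the lemma plus

$$
(Q-P)\ell_\beta(S)-(P_n-P)(K_h*\ell_\beta)(S)+\Gamma(\beta)+P_n\{(\hat W-W)H_h(S)\}.
$$

The last term is negligible by (S.3).

The choice of $\gamma$ makes $\ell_{\beta_0}$ Lipschitz, and R4 gives $\sup_s|\ell_\beta-\ell_{\beta_0}|\le C\|\beta-\beta_0\|$. Thus the integrands of the first two terms differ from their values at $\beta_0$ by at most $C\|\beta-\beta_0\|$. By Lemma 1, their increments are $\prec n^{-1/2}\|\beta-\beta_0\|+1/n$, so both terms are negligible.

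Finally, $\Gamma(\beta)=\int K(z)\Phi_\beta(hz)\,dz$, where $\Phi_\beta(y)=\int_0^\infty\{m(s+y)-m(s)\}f(s+y)\,ds$. We have $\Phi_\beta(0)=0$ and

$$
\Phi_\beta'(y)=-\{m(y)-m(0)\}f(y)+\int_0^\infty m'(s)f(s+y)\,ds .
$$

Hence $\Phi_\beta''$ involves only $m,m',f,f'$, and is Lipschitz in $\beta$ uniformly for $|y|\le1$. Taylor's formula and the symmetry of $K$ give $|\Gamma(\beta)-\Gamma(\beta_0)|\le Ch^2\|\beta-\beta_0\|$. This is negligible because $\alpha_1>1/6$. ∎

#### S2.3 Proof of Theorem 1

By (S.3) and Lemma 3, each criterion equals $\Delta+U_n$ plus a negligible process, where

$$
U_n(\beta)=(P_n-P)\psi_\beta+\kappa(P_N-P)H_0(\beta'X),\qquad \psi_\beta=aH_0(\beta'X)+bH_h(\beta'X).
$$

The coefficients are those of the theorem, with $n/N$ in place of $\rho$. For the supervised criterion they are $(W,0,0)$; this case uses only R1–R3, and $L^{W,0,0}=L_q$. We now follow the rescaling scheme of Kim and Pollard (1990).

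*Consistency and rate.* By (S.2), on a ball of radius $\delta$ about $\tilde\beta$,

$$
|\psi_\beta-\psi_{\tilde\beta}|\le C(1+|W|)\chi_{\tilde\beta,\delta}(X), \tag{S.6}
$$

and the right side has second moment at most $C\delta$. A ball of radius $\delta$ is covered by $C\epsilon^{-2p}$ balls of radius $\epsilon^2\delta$, for $\epsilon\le1$. Each of these gives a bracket of $L_2(P)$-length at most $C\epsilon\sqrt\delta$. The unlabeled term is treated in the same way. So T1 yields

$$
E\sup_{\|\beta-\beta_0\|\le\delta}|U_n(\beta)-U_n(\beta_0)|\le C\sqrt{\delta/n}. \tag{S.7}
$$

By R2, continuity of $\Delta$ and compactness, there is $c_2>0$ with $\Delta(\beta)-\Delta(\beta_0)\le-2c_2\|\beta-\beta_0\|^2$ on all of $\mathcal B$. Let $\hat\beta$ be any of the three estimators. Outside an event of vanishing probability, $\|\hat\beta-\beta_0\|\ge n^{-1/3}$ therefore forces

$$
U_n(\hat\beta)-U_n(\beta_0)\ge c_2\|\hat\beta-\beta_0\|^2 .
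$$

Apply (S.7) and Markov's inequality on the shells $2^j\le n^{1/3}\|\beta-\beta_0\|<2^{j+1}$. For $k\ge0$ this gives

$$
\Pr(n^{1/3}\|\hat\beta-\beta_0\|\ge2^k)\le C\sum_{j\ge k}2^{-3j/2}+o(1).
$$

Thus $\hat\beta-\beta_0=O_p(n^{-1/3})$, which proves (a1)–(a3).

*The local process.* For $t\in\mathcal T$, let

$$
\beta_n(t)=\frac{\beta_0+n^{-1/3}t}{\|\beta_0+n^{-1/3}t\|},\qquad g_{n,t}=n^{1/6}(\psi_{\beta_n(t)}-\psi_{\beta_0}).
$$

The labeled part of $n^{2/3}\{U_n(\beta_n(t))-U_n(\beta_0)\}$ is $\sqrt n(P_n-P)g_{n,t}$.

On a fixed ball, (S.6) gives $P(g_{n,s}-g_{n,t})^2\le C\|s-t\|$, bracketing numbers $O(\epsilon^{-2p})$, and $Pg_{n,t}=O(n^{-1/6})$. It also gives the envelope $Cn^{1/6}(1+|W|)\chi$ with $P\chi=O(n^{-1/3})$. This envelope satisfies the Lindeberg condition by R1. To apply T2, it remains to find the limit of $P(g_{n,s}-g_{n,t})^2$. Since $g_{n,0}=0$, that limit determines the covariances.

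Substitute $x=n^{-1/3}y\beta_0+v$, with $v\in\mathcal T$. The Jacobian cancels the factor $n^{1/3}$, and $n^{1/3}\beta_n(t)'x\to y+t'v$. If $c<\infty$, the integrand is bounded and supported in a fixed bounded set of $(y,v)$. Dominated convergence and a shift of $y$ give

$$
P(g_{n,s}-g_{n,t})^2\to L^{a,b,0}(s-t).
$$

If $c=\infty$, the part of $g_{n,t}$ containing $b$ has second moment at most $Cn^{1/3}(n^{-1/3}/h)^2h\to0$. The same limit therefore holds, with $J_\infty=0$.

The unlabeled part is $(n/N)^{1/2}\kappa$ times a process of the same form, with $a=1$, $b=0$ and sample size $N\ge n/C$. It is independent of the labeled part, and contributes the term $\rho\kappa^2J_0^2$ in (3.1). Let $L=L^{a,b,\kappa}$. Since $L(t)\le C\|t\|$, the Gaussian limit has continuous paths. With R2, we obtain, uniformly on compact sets,

$$
n^{2/3}\{\hat\Delta(\beta_n(t))-\hat\Delta(\beta_0)\}\rightsquigarrow G_L(t)-\tfrac12t'Vt .
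$$

*The maximizer.* Passing to the limit in (S.7) gives $E\sup_{\|t\|\le M}|G_L(t)|\le C\sqrt M$. Hence $\sum_j4^{-j}\sup_{\|t\|\le2^j}|G_L(t)|<\infty$ almost surely. So $G_L(t)=o(\|t\|^2)$ at infinity, and a maximizer exists.

Fix $v$. If the inner integral in (3.1) vanishes for one nonzero value of $t'v$, it vanishes for all values. For $c\in\{0,\infty\}$ this holds because the integral is a multiple of $|t'v|$. For other $c$ it holds because $J_0$ and $J_c$ are linearly independent functions of $y$: the first has jumps, and the second is continuous and nonzero.

Consequently, either $L(t)>0$ for all $t\ne0$, or $L\equiv0$. In the first case the maximizer is unique by T3. In the second it is $0$.

With probability tending to one, $\hat\beta=\beta_n(\hat t)$ for some $\hat t=O_p(1)$, and $n^{1/3}(\hat\beta-\beta_0)=\hat t+o_p(1)$. Now T4 proves (b1)–(b3). ∎

#### S2.4 Proof of Corollary 1

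In model (3.2), $\hat\theta\to\theta_0=0$ almost surely and at rate $n^{-1/2}$. Moreover,

$$
W(\theta)=2(2A-1)\varphi(X)(AX_1+\zeta-\theta),\qquad D(x)=\varphi(x)x_1,\qquad q(x)=\varphi(x)^2(4+2x_1^2).
$$

So R1, R3 and the moment part of R4 hold.

By radial symmetry, $f_\beta$ does not depend on $\beta$. It is smooth, and positive on $(-3,3)$. Writing $\beta_1$ for the first coordinate of $\beta$, symmetry also gives

$$
m_\beta(s)=\beta_1s\,E\{\varphi(X)\mid X_1=s\},\qquad \Delta(\beta)=v_0\beta_1,\qquad v_0=E\{\varphi(X)\max(X_1,0)\}>0 .
$$

Thus $\beta_0=(1,0,\dots,0)'$ and $\Delta(\beta)=v_0-v_0\|\beta-\beta_0\|^2/2$, which is R2. Also $\gamma=0$.

The function $m_\beta$ is smooth and vanishes for $|s|\ge1$. Hence R4 holds, and R5(b) holds with $c_1=\min_{|s|\le1}f_\beta(s)$. If $\varphi\equiv1$, then $m_\beta(s)=\beta_1s$ on $[-3,3]$. A smooth cutoff outside this interval gives R4, and R5(a) applies. Since the direction of $X$ is uniform, these facts also verify C1–C4(a) of LPZ.

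The function $L_q$ is homogeneous of degree one. Rescaling $t$ therefore shows that

$$
T(\tau L_q)\overset{d}{=}\tau^{1/3}T(L_q),\qquad\tau\ge0 .
$$

For $t\ne0$ we have $L_q(t)>0$, so $G_{L_q}(t)>t'Vt/2$ with positive probability. Hence $T(L_q)$ is not almost surely zero, and different values of $\tau$ give different laws.

The printed limits correspond to $\tau=\{\rho/(1+\rho)\}^2$ and $\tau=\lambda^2+(1-\lambda)^2\rho^2$. The first is strictly increasing in $\rho$, and so is the second when $\lambda<1$.

Now choose a subsequence along which $n^{1/3}h$ converges in $[0,\infty]$. The proof of Theorem 1 applies along it. Because $\gamma=0$, the coefficients are $(0,W,0)$ for the pooled estimator and $(\lambda W,(1-\lambda)W,0)$ for the weighted one. The true limits along this subsequence therefore do not depend on $\rho$, which proves (i).

For $c=\infty$, formula (3.1) gives $0$ and $\lambda^2L_q$, which proves (ii). For $c=0$, it gives $L_q$ in both cases, which proves (iii). ∎

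## References

Erdős, L., Knowles, A., and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré*, 14:1837–1926.

Gao, W. Y. and Xu, S. (2022). Two-stage maximum score estimator. *arXiv preprint arXiv:2009.02854*.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, 60:505–531.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics*, 18:191–219.

Li, X., Peng, M., and Zhou, Y. (2025). Doubly robust estimation of optimal individual treatment regime in a semi-supervised framework. *Statistica Sinica*, preprint SS-2025-0168, doi:10.5705/ss.202025.0168.

Peng, M., Zhou, Y., and Lu, W. (2026). Semi-supervised concordance learning for optimal individual treatment regimes. *arXiv preprint arXiv:2608.13945*.

Stone, C. J. (1977). Consistent nonparametric regression. *The Annals of Statistics*, 5:595–620.

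van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L., Zhou, Y., Song, R., and Sherwood, B. (2018). Quantile-optimal treatment regimes. *Journal of the American Statistical Association*, 113:1243–1254.

Wu, Y. and Wang, L. (2021). Resampling-based confidence intervals for model-free robust inference on optimal treatment regimes. *Biometrics*, 77:465–476.

Zhang, B., Tsiatis, A. A., Laber, E. B., and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. *Biometrics*, 68:1010–1018.
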